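\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\geff}{g_{\mathrm{eff}}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{Steady-State Condensation in Random Liouvillians\\ with a Single Dissipation Channel}
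\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Lindblad generators on $\mathbb C^N$ with one complex Ginibre jump operator and a Hamiltonian of relative strength $\eps$, in an arbitrary joint limit $N\to\infty$, $\eps\to0$. The Hamiltonian may be a GUE matrix or any normalised deterministic matrix of bounded norm. We prove that the steady state condenses on about $n=\max(1,N\eps^{2/3})$ almost dark states: for typical realisations, its purity is of order $1/n$ and the spectral gap is of order $(n/N)^2$. This explains the single-channel anomaly observed by S\'a, Ribeiro and Prosen, and gives the purity exponent $4/3$ at strong dissipation in place of their $8/5$. If $n\to\infty$, the spectrum of the condensate has a universal limit shape. If $N^{3/2}\eps$ has a finite limit, the rescaled dynamics converges to a random quantum dynamical semigroup whose generator is not of Lindblad form. At times long compared with $1$ and short compared with the relaxation time, the system ages: starting from the fully mixed state, its jump times converge to the zero set of Brownian motion.
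\end{abstract}

\section{Introduction}

A quantum system that exchanges excitations with a Markovian environment through one channel obeys $\partial_t\rho=\cL(\rho)$, where
\begin{equation}\label{eq:L}
\cL(\rho)=-i\eps[H,\rho]+W\rho W^\dagger-\tfrac12\{W^\dagger W,\rho\}.
\end{equation}
Taking the Hamiltonian $H$ and the jump operators to be random matrices gives a model of generic dissipative dynamics \cite{Denisov,COOG,Can,SRP}; see \cite{Review} for a recent review. The basic questions are how fast such a system relaxes and which state it reaches.

S\'a, Ribeiro and Prosen \cite{SRP} examined both questions, mostly numerically, as functions of the dimension $N$, the number $r$ of channels and the dissipation strength $\geff$. For $r\ge2$ they found a purity of order $1/N$ at every coupling. For $r=1$ they found that the gap decreases at strong dissipation and that the purity reaches order one at $\geff\sim N^{3/4}$. They inferred a growth exponent $8/5$ for the purity, noticed that one power law did not fit the whole crossover, and left the origin of the anomaly open. Can \cite{Can} computed the dissipative form factor at large $N$. Using the resonance gap of \cite{Haake}, he conjectured a gap proportional to $\eps^{4/3}$, and he gave numerical evidence for a gap of order $N^{-2}$ at $\eps=0$. As he points out, the form factor does not detect isolated eigenvalues. It also does not determine the steady state.

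Here we describe the whole strong-dissipation regime of \eqref{eq:L}, with no relation imposed between $N$ and $\eps$. The anomaly comes from the hard edge of $W^\dagger W$. A single square matrix has many almost dark states, whereas a sum of $r\ge2$ Wishart matrices is bounded below by $(\sqrt r-1)^2-o(1)$. These states act as traps, and the Hamiltonian couples them coherently. We determine the outcome of this competition for the gap, the steady state and the long-time dynamics.

The difficulty is that the term $W\rho W^\dagger$ is not small. It also maps pure states to pure states, so a jump does not by itself erase any memory. We show that the random waiting times between jumps do erase it, and we use this to eliminate the unitary part of $W$ from the problem.

Some of the phenomena have classical counterparts. Aging with an arcsine law is known from Bouchaud's trap model \cite{Bouchaud}, whose scaling limit is the K-process of Fontes and Mathieu \cite{FM}, and heavy-tailed waiting times caused by almost dark states occur in subrecoil laser cooling \cite{Bardou}. Generators not of Lindblad form were first constructed by Holevo; see \cite{SHW}. Our mixing estimate is a quantum expander bound in the sense of \cite{Hastings}, and its proof adapts a discrepancy argument of Bilu and Linial \cite{BL}. The treatment of the Hamiltonian borrows the idea of hypocoercivity \cite{DMS}.

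Section~\ref{sec:ens} defines the ensemble. Sections~\ref{sec:spec}, \ref{sec:ss} and \ref{sec:dyn} state the results on the gap, the steady state and the dynamics, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Single-channel ensemble}\label{sec:ens}

The following assumptions apply to all our theorems.
\begin{itemize}
\item $W$ is an $N\times N$ complex Ginibre matrix with $\E|W_{ij}|^2=1/N$, or the traceless part of such a matrix.
\item $H=H_N$ is Hermitian and deterministic, with $\Tr H=0$, $\Tr H^2=N$ and $\|H\|\le M$ for a fixed $M$.
\item $N\to\infty$ and $0\le\eps=\eps_N\to0$.
\end{itemize}
An independent GUE Hamiltonian is covered by conditioning on it, since centring and normalising it changes $\eps$ only by a factor $1+o(1)$. The Liouvillian of \cite{SRP} with $r=1$ and $\beta=2$ is $\sqrt N\geff^2\cL$, with traceless $W$ and $\eps=\geff^{-2}$. For random quantities, $a\asymp b$ means that both $a/b$ and $b/a$ are tight. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms.

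Let $x_1\le\dots\le x_N$ be the eigenvalues of $\Gamma=W^\dagger W$. All matrices are written in the corresponding eigenbasis, with independent uniform phases, and $P_m$ projects on the first $m$ basis vectors. These $m$ states decay at rates up to about $(m/N)^2$, while the Hamiltonian restricted to them has norm about $\eps\sqrt{m/N}$. Balancing the two gives the scales
\begin{equation}
n=\max(1,N\eps^{2/3}),\qquad \delta=(n/N)^2=\max(N^{-2},\eps^{4/3}).
\end{equation}

Between jumps the system evolves with $K=\frac12\Gamma+i\eps H$. Put $\cK X=KX+XK^\dagger$ and, for $z\ge0$,
\begin{equation}\label{eq:N}
\cN_zF=(z+\cK)^{-1}F=\int_0^\infty e^{-zt}e^{-tK}Fe^{-tK^\dagger}dt,\qquad G_z=\cN_z\one .
\end{equation}
We compare $\cL$ with the \emph{reset Liouvillian} $\cL_*X=-\cK X+\Tr(\Gamma X)\one/N$, for which every jump leads to the fully mixed state. For $z>0$ its resolvent is
\begin{equation}\label{eq:reset}
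(z-\cL_*)^{-1}F=\cN_zF+\frac{\Tr F-z\Tr\cN_zF}{z}\,\frac{G_z}{\Tr G_z}.
\end{equation}

\section{Spectral properties}\label{sec:spec}

The gap $\Delta$ is the minimum of $-\re\Lambda$ over the eigenvalues $\Lambda$ of $\cL$ on traceless matrices.

\begin{theorem}\label{thm:gap}
With probability tending to one, $\cL$ has a unique steady state $\rho_0$. Moreover,
\[
\Delta\asymp\delta=\max(N^{-2},\eps^{4/3}).
\]
\end{theorem}

This establishes the exponent conjectured in \cite{Can} throughout $N^{-3/2}\ll\eps\ll1$, and it excludes isolated eigenvalues on any slower scale.

\section{Steady-state properties}\label{sec:ss}

At $\eps=0$, substitution in \eqref{eq:L} shows that $\rho_0\propto\Gamma^{-1}$. For $\eps>0$ the steady state no longer commutes with $\Gamma$, and $\Gamma^{-1}$ is replaced by the solution $G_0$ of the Lyapunov equation $KG_0+G_0K^\dagger=\one$. Let $p_1\ge p_2\ge\dots$ be the eigenvalues of $\rho_0$, with $p_j=0$ for $j>N$.

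\begin{theorem}\label{thm:ss}
The following hold, with convergence in probability.
\begin{enumerate}
\item[(a)] $\|\rho_0-G_0/\Tr G_0\|_1\to0$.
\item[(b)] $\Tr\rho_0^2\asymp1/n$, and $\Tr P_m\rho_0\to1$ whenever $m/n\to\infty$.
\item[(c)] There is a deterministic nonincreasing probability density $\phi\in L^2(0,\infty)$, the same for all admissible $H$ and $\eps$, such that if $n\to\infty$ then $v\mapsto np_{\lceil nv\rceil}$ converges to $\phi$ in $L^1$ and in $L^2$. In particular, $N\eps^{2/3}\Tr\rho_0^2\to\int\phi^2\in(0,\infty)$.
\end{enumerate}
\end{theorem}

The purity is thus asymptotic to a constant times $\geff^{4/3}/N$ for $1\ll\geff\ll N^{3/4}$, and it is of order one beyond this range. The profile $\phi$ is constructed from free random variables in Appendix~\ref{app:ss}.

\section{Long-time dynamics}\label{sec:dyn}

We first consider the threshold $\geff\sim N^{3/4}$. The $N^2x_j$ converge in law to points $0<\xi_1<\xi_2<\dots$, where the $4\xi_j$ form the Bessel process of parameter zero \cite{Forrester}. Let $h$ be an independent infinite GUE array with $\E|h_{ij}|^2=1$. For $\theta\ge0$,
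\[
K_\infty=\tfrac12\operatorname{diag}(\xi_j)+i\theta h
\]
is an m-sectorial operator on $\ell^2$, defined as a sum of quadratic forms. Define $\cN^\infty_z$ and $G^\infty_z$ by the integral in \eqref{eq:N}, with $K_\infty$ in place of $K$.

\begin{theorem}\label{thm:crit}
Let $N^{3/2}\eps\to\theta\in[0,\infty)$.
\begin{enumerate}
\item[(a)] Almost surely, $G^\infty_z$ is trace class for $z\ge0$. Formula \eqref{eq:reset}, with $\cN_z^\infty$ and $G_z^\infty$, is the resolvent of the generator $\cL_\infty$ of a strongly continuous semigroup of quantum channels on the trace class. This resolvent is compact, and the unique steady state is $\rho_\infty=G^\infty_0/\Tr G^\infty_0$.
\item[(b)] The following limits hold jointly in law. For each trace-class $F$, $e^{tN^2\cL}(P_NFP_N)\to e^{t\cL_\infty}F$ in trace norm, locally uniformly in $t\ge0$. The eigenvalues of $N^2\cL$ converge locally, with multiplicity, to those of $\cL_\infty$, and $N^2\Delta$ converges to the gap of $\cL_\infty$. Finally, $\rho_0\to\rho_\infty$ in trace norm.
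\item[(c)] Almost surely, the domain of $\cL_\infty$ contains no pure state.
\end{enumerate}
\end{theorem}

Every generator of Lindblad form, including the unbounded standard form of \cite[Section II]{SHW}, has $|\psi\rangle\langle\psi|$ in its domain for a dense set of $\psi$. Part (c) therefore shows that the Lindblad form is lost in the scaling limit of a generic single-channel system.

We next consider the detection record. For a fixed realisation of $W$, start from $\one/N$ and monitor the channel. The probability that no jump occurs in $k$ disjoint ordered intervals $[a_1,b_1],\dots,[a_k,b_k]$ is
\begin{equation}\label{eq:void}
\Tr\big[e^{-(b_k-a_k)\cK}e^{(a_k-b_{k-1})\cL}\cdots e^{-(b_1-a_1)\cK}e^{a_1\cL}(\one/N)\big].
\end{equation}
Given a time scale $t_N$, let $Z_N$ consist of $0$ and the jump times divided by $t_N$. We regard $Z_N$ as a random closed subset of $[0,\infty)$, with the Fell topology. For $s>0$ set
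\begin{equation}\label{eq:f}
f(s)=\frac1{2\pi}\int_{\mathbb R}\frac{dy}{\sqrt2\,|w|\re\sqrt w-1},\qquad w-\sqrt{2/w}=\frac s2+iy,\quad \re w>0 .
\end{equation}

\begin{theorem}\label{thm:jumps}
The law of $Z_N$ given $W$ converges weakly, in probability, to the law of
\begin{enumerate}
\item[(a)] the zero set of Brownian motion, if $1\ll t_N\ll1/\delta$;
\item[(b)] the closed range of the subordinator with Laplace exponent $sf(s)$, if $n\to\infty$ and $t_N=1/\delta$.
\end{enumerate}
\end{theorem}

In case (a), the probability of seeing no jump during $[t_N,(1+a)t_N]$ tends to $\frac2\pi\arcsin[(1+a)^{-1/2}]$. Dark periods are therefore as long as the age of the system. Case (b) describes how the Hamiltonian interrupts this aging.

\section{Conclusions}\label{sec:concl}

At strong dissipation, a single random channel drives the system into about $n$ almost dark states. This number fixes the purity, the gap and the duration of aging. The limits depend on the Hamiltonian only through its variance, whether its own spectrum is regular or chaotic.

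Our results concern typical values, complex jump operators and the limit $\eps\to0$. We do not treat ensemble averages or the real case. We also do not obtain a closed form for $\phi$, or the prefactor in Can's conjecture, which reads $\Delta\sim2^{2/3}\eps^{4/3}$ in our units.

\appendix
\section*{Appendices}

Appendix~\ref{app:exp} lists the exponents. Appendix~\ref{app:rm} contains the random-matrix input, and Appendix~\ref{app:red} compares $\cL$ with $\cL_*$. Appendices~\ref{app:gap}--\ref{app:jumps} prove Theorems~\ref{thm:gap}--\ref{thm:jumps} in order.

\section{Summary of exponents}\label{app:exp}

In the normalisation of \cite{SRP}, with $\sigma^2_{\rho_0}=(\Tr\rho_0^2-1/N)/N$, the typical orders are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & gap & purity & $\sigma^2_{\rho_0}$\\ \hline
$1\ll\geff\ll N^{3/4}$ & $N^{1/2}\geff^{-2/3}$ & $N^{-1}\geff^{4/3}$ & $N^{-2}\geff^{4/3}$\\
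$\geff\gtrsim N^{3/4}$ & $N^{-3/2}\geff^{2}$ & $1$ & $N^{-1}$
\end{tabular}
\end{center}
They agree with the $r=1$ exponents of \cite{SRP}, except for $\lambda_{\rho_0}=8/5$. That value was derived by matching one power law across $N^{-1/2}\ll\geff\ll N^{3/4}$. It equals the mean of $2$ and $4/3$ weighted by the logarithmic widths $1/2$ and $3/4$ of the ranges $\geff<1$ and $\geff>1$. The exponent $2$ is the one reported in \cite{SRP} for $r\ge2$ on the first range, which we do not study.

\section{Random-matrix estimates}\label{app:rm}

We use the inner product $\langle X,Y\rangle=\Tr X^\dagger Y$ and the induced norm on superoperators. Let $\Pi X=(\Tr X)\one/N$, $\Pi^\perp=1-\Pi$ and $\cP_mX=P_mXP_m$. Write $W=U\Gamma^{1/2}$ and define
\[
\cU X=UXU^\dagger,\qquad (\cT X)_{ij}=t(x_i,x_j)X_{ij},\qquad t(x,y)=\frac{2\sqrt{xy}}{x+y}.
\]
Since $t(x,y)=1/\cosh(\frac12\log\frac xy)$, we also have
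\begin{equation}\label{eq:mix}
\cT X=\int_{\mathbb R}\Gamma^{is}X\Gamma^{-is}\,\frac{ds}{\cosh\pi s}.
\end{equation}
Both $\cU$ and $\cT$ are contractions that fix $\one$ and commute with $\Pi$. At $\eps=0$, the channel $\cU\cT$ takes the state after one jump to the state after the next. Put
\[
\cG=\sum_{k\ge0}(\cU\cT)^k\cU\,\Pi^\perp .
\]

\begin{proposition}\label{prop:rm}
For each $\eta_0>0$ there is an integer $C_0$ such that, for large $N$, the following hold with probability at least $1-\eta_0$.
\begin{enumerate}
\item[(R1)] $C_0^{-1}(j/N)^2\le x_j\le C_0(j/N)^2$ for all $j$.
\item[(R2)] $\|P_mHP_m\|\le C_0\sqrt{m/N}$ for all $m$.
\item[(R3)] For $m=\lceil n\rceil$ and $Q=P_{C_0m}-P_m$, we have $\|QHv\|\ge\sqrt{m/N}\,\|v\|$ whenever $v=P_mv$.
\item[(R4)] The series for $\cG$ converges, and $\|\cG\|\le C_0$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(R5)] $\|\cP_m\cG\cP_m\|\to0$ in probability if $m=o(N)$.
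\item[(R6)] $\sqrt u\,N^{-1}\Tr(\Gamma+u)^{-1}\to1$ in probability if $N^{-2}\ll u\ll1$.
\item[(R7)] $(N^2x_j,\sqrt NH_{ij})\to(\xi_j,h_{ij})$ in finite-dimensional distributions.
\item[(R8)] The $m\times m$ matrix $\sqrt{N/m}\,P_mHP_m$ is unitarily invariant and independent of the $x_j$. If $1\ll m\ll N$, its spectral distribution tends in probability to the standard semicircle law.
\end{enumerate}
\end{proposition}

We use concentration on the unitary group \cite[Theorem 5.17]{Meckes}: if a real function $F$ is $L$-Lipschitz for $\|\cdot\|_2$, then under Haar measure
\begin{equation}\label{eq:conc}
\mathbb P(|F-\E F|>a)\le2e^{-cNa^2/L^2}.
\end{equation}

\begin{proof}
In Steps 1--4, $W$ is Ginibre. Step 5 treats its traceless part.

\emph{Step 1: singular values.} Let $g(u)=N^{-1}\Tr(\Gamma+u)^{-1}$ for $N^{-2}\le u\le1$. Gaussian integration by parts gives $u\E g^2+u\E g=1$. The $x_j$ form a determinantal process with Hermitian kernel, so
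\[
\operatorname{Var}g\le N^{-2}\,\E\sum_j(x_j+u)^{-2}\le\frac{\E g}{Nu}.
\]
Hence $y=\sqrt u\,\E g$ satisfies $y^2\le1\le y^2+y(\sqrt u+(N\sqrt u)^{-1})$, and in particular $y\ge1/3$. Chebyshev's inequality gives $\mathbb P(|g/\E g-1|>a)\le3/(a^2N\sqrt u)$. This proves (R6).

Summing over dyadic $u$ shows that $cu^{-1/2}\le g(u)\le Cu^{-1/2}$ on $[LN^{-2},1]$, with probability $1-O(L^{-1/2})$. The number $\#(u)$ of eigenvalues in $[0,u]$ is then at most $CN\sqrt u$ for $u\ge LN^{-2}$. This implies $\sum_{x_j>Au}x_j^{-1}\le CN(Au)^{-1/2}$. For a large constant $A$, the lower bound on $g$ now forces $\#(Au)\ge cN\sqrt u$. Since $\|W\|\le3$ with probability tending to one, (R1) follows for $j\ge j_0(L)$. The remaining $j$ are covered by the hard-edge limit \cite{Forrester}.

\emph{Step 2: the Hamiltonian.} The law of $W$ is invariant under unitary conjugation. In the eigenbasis of $\Gamma$, the Hamiltonian is therefore a fixed matrix conjugated by a Haar unitary $V$ that is independent of the $x_j$. For a fixed unit vector $v$, both $\langle v,Hv\rangle$ and $\|QHv\|$ are $2M$-Lipschitz in $V$.

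The first has mean zero. By \eqref{eq:conc} and a net of $C^m$ unit vectors, (R2) fails for a given $m$ with probability at most $2C^me^{-cC_0^2m}$, and we sum over $m$. For the second, if $Q$ has rank $q$ and $Qv=0$, then $\E\|QHv\|^2=qN/(N^2-1)$. For large $q$ it follows that $\|QHv\|/\sqrt{q/N}\in[0.9,1.1]$ on a $\frac1{10}$-net, except with probability $2C^me^{-cq}$. Then $\|QHv\|\ge\frac12\sqrt{q/N}$ for all unit $v=P_mv$. Taking $q=(C_0-1)m$ gives (R3).

The corner $P_mHP_m$ has the law of $(Z^\dagger Z)^{-1/2}Z^\dagger DZ(Z^\dagger Z)^{-1/2}$, where $Z$ is an $N\times m$ standard complex Gaussian matrix and $D$ is the diagonal matrix of eigenvalues of $H$. For $m=o(N)$ we have $\|Z^\dagger Z/N-1\|\to0$. The central limit theorem gives (R7). For (R8), Wick's formula gives
\[
\E\Tr(Z^\dagger DZ)^p=\sum_{\sigma\in S_p}m^{\operatorname{cyc}(\gamma\sigma^{-1})}\prod_{\text{cycles }\mathfrak c\text{ of }\sigma}\Tr D^{|\mathfrak c|},
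\]
where $\gamma$ is a $p$-cycle. Terms with a fixed point vanish. After division by $m(mN)^{p/2}$, a term with $k$ cycles is $O((m/N)^{p/2-k})$, and among pairings only the noncrossing ones survive as $m\to\infty$. The mean spectral distribution thus tends to the semicircle law, and \eqref{eq:conc} gives convergence in probability.

\emph{Step 3: mixing.} Fix a small absolute constant $\eta$, then a small $\kappa=\kappa(\eta)$, and let $\ell=\lceil\kappa N\rceil$. The Marchenko--Pastur law has no atoms. So for some $a>0$, with probability tending to one,
\begin{equation}\label{eq:band}
x_j\ge(1+a)x_i\quad\text{whenever }j-i>\ell .
\end{equation}
Condition on such a $\Gamma$. Then $U$ is Haar distributed.

Partition the indices into intervals of length $2\ell$ in two ways, shifted by $\ell$ (the end intervals may be shorter). Call a matrix a block matrix if it is block diagonal for one of these partitions. For block projections $p,p'$ of ranks $k,k'$, we claim that with probability $1-e^{-cN}$,
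\begin{equation}\label{eq:disc}
|\langle p,\cU\Pi^\perp p'\rangle|=\big|\,\|pUp'\|_2^2-kk'/N\big|\le\min\big(k,k',\eta\sqrt{kk'}\big)
\end{equation}
for all such pairs. The bounds $k$ and $k'$ always hold. For a fixed pair, $\|pUp'\|_2^2$ has mean $kk'/N$ and Lipschitz constant $2\sqrt{\min(k,k')}$. A deviation of $\frac\eta2\sqrt{kk'}$ thus has probability at most $2e^{-c\eta^2N\max(k,k')}$. The range of a block projection has an orthonormal basis of vectors each supported in one block. Approximating these vectors shows that block projections of rank $k$ have an $\frac\eta4\sqrt k$-net for $\|\cdot\|_2$ of size at most $(N(C/\eta)^{4\ell})^k$. For small $\kappa$, a union bound proves the claim.

Let $X,Y\ge0$ be block matrices with $\|X\|_2=\|Y\|_2=1$. Write $X=\int_0^\infty 1_{X>s}\,ds$ and $Y=\int_0^\infty 1_{Y>s'}\,ds'$. The ranks $k(s)$, $k'(s')$ of these projections satisfy $\int2sk(s)\,ds=\int2s'k'(s')\,ds'=1$. In \eqref{eq:disc}, use the bound $k(s)$ where $s'<\sqrt\eta\,s$, the bound $k'(s')$ where $s<\sqrt\eta\,s'$, and $\frac\eta2(k(s)+k'(s'))$ elsewhere. Integration gives $|\langle X,\cU\Pi^\perp Y\rangle|\le\frac32\sqrt\eta$.

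Let $\cB$ project on matrices supported in $|i-j|\le\ell$. Such a matrix is a combination, with unimodular coefficients, of eight positive block matrices of no larger norm. Hence $\|\cB\cU\Pi^\perp\cB\|\le96\sqrt\eta\le\frac12$. By \eqref{eq:band}, there is $a'>0$ with $\|\cT X\|_2^2\le\|X\|_2^2-a'\|(1-\cB)X\|_2^2$.

Suppose that traceless unit matrices $X,Y$ satisfy $|\langle\cT Y,\cU\cT X\rangle|\ge1-c_0$. Then $\cT X$ and $\cT Y$ lie within $\sqrt{2c_0/a'}$ of the range of $\cB$, so $1-c_0\le\frac12+2\sqrt{2c_0/a'}$. This is false for a small constant $c_0$. Therefore
\begin{equation}\label{eq:exp}
\|(\cU\cT)^2\Pi^\perp\|\le1-c_0,
\end{equation}
which gives (R4).

\emph{Step 4: returns to the slow subspace.} By \eqref{eq:mix}, $(\cU\cT)^k\cU$ is an average of conjugations by unitaries $u=U\Gamma^{is_1}U\cdots\Gamma^{is_k}U$. Matrix elements of $u$ between unit vectors are $(k+1)$-Lipschitz in $U$. They have mean zero, by invariance under $U\mapsto e^{i\varphi}U$. A net and \eqref{eq:conc} give $\E\|P_muP_m\|\le C(k+1)\sqrt{m/N}$.

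The average of $\|P_muP_m\|$ over $s_1,\dots,s_k$ is also $(k+1)$-Lipschitz, and it bounds $\|\cP_m(\cU\cT)^k\cU\cP_m\|$. Furthermore, $(\cU\cT)^k\cU\Pi=\Pi$ and $\|\cP_m\Pi\cP_m\|=m/N$. Apply these facts to finitely many terms of $\cG$, and \eqref{eq:exp} to the rest. For each $\eta'>0$ we obtain $\kappa'>0$ such that
\begin{equation}\label{eq:ret}
\|\cP_{m'}\cG\cP_{m'}\|\le\eta',\qquad m'=\lceil\kappa'N\rceil,
\end{equation}
with conditional probability $1-e^{-cN}$. This gives (R5).

\emph{Step 5: the traceless ensemble.} Write $W=W^\circ+\alpha$, where $\alpha=\Tr W/N$ is Gaussian, has variance $N^{-2}$ and is independent of $W^\circ$. We have $\E[\|W^{-2}\|_2^2\mid\Gamma]=(\Tr\Gamma^{-1})^2/N$, so $\|W^{-2}\|=O(N^{3/2})$ in probability. The identity
\[
(W-\alpha)^{-1}=(W^{-1}+\alpha W^{-2})(1-\alpha^2W^{-2})^{-1}
\]
then gives $\|(W^\circ)^{-1}-W^{-1}\|=O(N^{1/2})$ in probability. Hence $x_j^\circ/x_j\to1$ for fixed $j$. Since also $|\sqrt{x_j^\circ}-\sqrt{x_j}|\le|\alpha|$, we get $\max_j|x^\circ_j/x_j-1|\to0$. All statements about singular values therefore carry over, and Step 2 applies unchanged.

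Let $\widetilde W$ be $W$ conditioned on $|\alpha|\le N^{-20}$, an event of probability at least $N^{-40}$. Its traceless part still has the law of $W^\circ$. The probability that \eqref{eq:band} holds while \eqref{eq:exp} or \eqref{eq:ret} fails remains exponentially small. Also $\widetilde W$ obeys the Marchenko--Pastur law, so it satisfies \eqref{eq:band}. Thus \eqref{eq:exp} and \eqref{eq:ret} hold for $\widetilde W$ with probability tending to one.

With probability tending to one, $x_1^\circ\ge N^{-3}$. The maps $\cU$ and $\cT$ built from $W^\circ$ and from $\widetilde W$ then differ by $O(N^{-10})$; for $\cT$, write it as the inverse of $X\mapsto\frac12\{\Gamma,X\}$ followed by $X\mapsto\Gamma^{1/2}X\Gamma^{1/2}$. For $m=o(N)$, the eigenvalue $x^\circ_m$ tends to zero while $\widetilde x_{m'}$ stays bounded below, so $\|(1-\widetilde P_{m'})P^\circ_m\|\to0$ by the Davis--Kahan inequality. This transfers (R4) and (R5) to $W^\circ$.
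\end{proof}

\section{Reduction to the reset Liouvillian}\label{app:red}

Fix $\eta_0>0$ and a sequence $\bar\omega\to0$ with $\bar\omega\ge\delta^{1/4}$. Put $m_*=\lceil N\bar\omega^{1/8}\rceil$. From now on we work on the event where (R1)--(R4) hold and $\|\cP_{m_*}\cG\cP_{m_*}\|$ is below a suitable deterministic sequence tending to zero. It has probability at least $1-2\eta_0$ for large $N$. Constants may depend on $C_0$ and $M$. Since $\eta_0$ is arbitrary, bounds on this event give tightness and convergence in probability.

Write $\cK=\cD+\cV$, with $\cD X=\frac12\{\Gamma,X\}$ and $\cV X=i\eps[H,X]$. Then $\cD$ is positive and $\cV$ is skew-adjoint. We use the dual pair of norms
\[
|X|_{\pm\omega}=\|(\cD+\omega)^{\pm1/2}X\|_2 .
\]
They satisfy $\omega|X|_{-\omega}\le\sqrt\omega\|X\|_2\le|X|_\omega$ and $\|(\Gamma+\omega)^{1/2}X\|_2\le\sqrt2|X|_\omega$. H\"older's inequality gives, for $m\ge0$,
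\begin{equation}\label{eq:tr}
\|(1-P_m)X\|_1\le\Big(\sum_{j>m}\frac2{x_j+\omega}\Big)^{1/2}|X|_\omega .
\end{equation}
Put $b_\omega=|\one|_{-\omega}$, so that $\|X\|_1\le\sqrt2\,b_\omega|X|_\omega$. By (R1), $b_\omega^2=\Tr(\Gamma+\omega)^{-1}$ is comparable to $N/\sqrt\omega$ for $\delta\le\omega\le1$. In particular, $b_\delta^2$ is comparable to $n/\delta$.

\begin{lemma}\label{lem:form}
For $u>0$, $\omega\ge\delta$ and $m\ge n$,
\begin{gather}
\|(\Gamma+u)^{-1/2}H(\Gamma+u)^{-1/2}\|\le Cu^{-3/4},\label{eq:H}\\
|\cV X|_{-\omega}\le C(\delta/\omega)^{3/4}|X|_\omega,\label{eq:V}\\
|(1-\cP_m)\cV X|_{-\delta}\le C\sqrt{n/m}\,|X|_\delta .\label{eq:Vtail}
\end{gather}
\end{lemma}

\begin{proof}
Let $d_j=(x_j+u)^{-1/2}$ and $d_{N+1}=0$, so that $(\Gamma+u)^{-1/2}=\sum_j(d_j-d_{j+1})P_j$. By (R1) and (R2), $\|P_jHP_k\|\le C(d_j^{-1/2}+d_k^{-1/2})$. Since $\sum_j(d_j-d_{j+1})d_j^{-1/2}\le2d_1^{1/2}$, the norm in \eqref{eq:H} is at most $Cd_1^{3/2}\le Cu^{-3/4}$. Together with $\eps\le\delta^{3/4}$, this gives \eqref{eq:V}.

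For \eqref{eq:Vtail}, take $\omega=(m/n)^2\delta$ and a test matrix $Y$ with $\cP_mY=0$. Then $|Y|_\omega\le C|Y|_\delta$ by (R1), and $|X|_\omega\le(m/n)|X|_\delta$. Apply \eqref{eq:V} to $\langle Y,\cV X\rangle$.
\end{proof}

The next lemma shows that the Hamiltonian empties even the deepest traps at rate $\delta$.

\begin{lemma}\label{lem:hypo}
There are $c_1,L_1,C>0$ with the following property. Let $z$ belong to
\[
\Sigma=\{\re z\ge-c_1\delta\}\cup\{|z|\ge L_1\delta,\ |\arg z|\le3\pi/4\},
\]
and let $\omega=|z|+\delta$. If $(z+\cK)X=F+\lambda\one$, where $\lambda=0$ or $\Tr X=0$, then $|X|_\omega\le C|F|_{-\omega}$.
\end{lemma}

\begin{proof}
In both cases $\langle X,(z+\cK)X\rangle=\langle X,F\rangle$. In the sector, $|\langle X,(z+\cD)X\rangle|\ge\frac16|X|_\omega^2$, and \eqref{eq:V} absorbs $\cV$ once $L_1$ is large. Taking $c_1\le L_1/2$, it remains to treat $|z|\le L_1\delta$ with $\re z\ge-c_1\delta$. There we may replace $\omega$ by $\delta$.

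Put $e^2=\langle X,\cD X\rangle$. Taking real parts gives
\begin{equation}\label{eq:energy}
e^2\le|F|_{-\delta}|X|_\delta+c_1|X|_\delta^2 .
\end{equation}
We claim that $|X|_\delta\le C(e+|F|_{-\delta})$, with $C$ independent of $c_1$. For small $c_1$, this and \eqref{eq:energy} prove the lemma.

If $n=1$, the claim follows from $\cD\ge x_1\ge\delta/C_0$. Otherwise take $m$ and $Q$ from (R3), and set $X_0=\cP_mX$ and $X_1=X-X_0$. By (R1), $|X_1|_\delta\le Ce$ and $|X_0|_\delta\le C\sqrt\delta\|X_0\|_2$. Test the equation against
\[
Y=i\eps\,QHX_0 .
\]
This matrix lies in the off-diagonal block $Q(\cdot)P_m$. It is therefore orthogonal to $\one$ and to $(z+\cD)X_0$, and $\langle Y,\cV X_0\rangle=\|Y\|_2^2$. Using \eqref{eq:V},
\[
\|Y\|_2^2=\langle Y,F\rangle-\langle Y,(z+\cK)X_1\rangle\le C|Y|_\delta\,(|F|_{-\delta}+e).
\]
By (R1), $|Y|_\delta\le C\sqrt\delta\|Y\|_2$. By (R3), $\|Y\|_2\ge\eps\sqrt{n/N}\|X_0\|_2=\delta\|X_0\|_2$. Hence $\sqrt\delta\|X_0\|_2\le C(|F|_{-\delta}+e)$, which proves the claim.
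\end{proof}

We now eliminate $U$. Since $WXW^\dagger=\cU\cT\cD X$ and $(1-\cU\cT)\Pi=0$,
\[
-\cL=\cV+(1-\cU\cT)\Pi^\perp\cD,\qquad -\cL_*=\cV+\Pi^\perp\cD .
\]
On traceless matrices, $1+\cG\cT$ is the inverse of $1-\cU\cT$. This gives the exact identity
\begin{equation}\label{eq:key}
(1+\cG\cT)(z-\cL)=z-\cL_*+\cG\cT(z+\cV).
\end{equation}
Its last term is small in the norms above.

\begin{lemma}\label{lem:small}
Uniformly in $X$ and in $\delta\le\omega\le\bar\omega$,
\[
\omega|\cG\cT X|_{-\omega}+|\cG\cT\cV X|_{-\omega}\le o(1)\,|X|_\omega .
\]
\end{lemma}

\begin{proof}
Put $\cA=\sqrt\omega(\cD+\omega)^{-1/2}$ and $\cA'=\omega^{-1/2}\cT\cV(\cD+\omega)^{-1/2}$. We must show that $\|\cA\cG\cT\cA\|$ and $\|\cA\cG\cA'\|$ tend to zero. Write $\cP=\cP_{m_*}$, which commutes with $\cA$ and $\cT$. Since $\|\cG\|\le C_0$ and $\|\cP\cG\cP\|\to0$, it suffices to show that $\cA$ and $\cA'$ are bounded and that $(1-\cP)\cA$ and $(1-\cP)\cA'$ tend to zero.

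Let $x_*=x_{m_*+1}\ge c\bar\omega^{1/4}$. Clearly $\|\cA\|\le1$ and $\|(1-\cP)\cA\|\le\sqrt{2\omega/x_*}\to0$.

For $\cA'$, consider the term $HX$ of the commutator; the other term is symmetric. It acts on each column separately. On column $j$, with $y=x_j$, it acts as $i\eps\omega^{-1/2}$ times
\[
t(\Gamma,y)\,H\,\big(\tfrac12(\Gamma+y)+\omega\big)^{-1/2}.
\]
With $u=y+\omega$ we have $t(x,y)\le2\sqrt{u/(x+u)}$. By \eqref{eq:H}, the displayed matrix has norm at most $Cu^{-1/4}$, so $\|\cA'\|\le C\eps\omega^{-3/4}\le C$.

On the entries kept by $1-\cP$ we have $\max(x,y)\ge x_*$, and hence $t(x,y)\le2\sqrt{y/x_*}$. The last factor in the display has norm at most $\sqrt{2/y}$. Therefore $\|(1-\cP)\cA'\|\le CM\eps/\sqrt{\omega x_*}\le C\bar\omega^{1/8}$.
\end{proof}

\begin{proposition}\label{prop:red}
Let $z\in\Sigma$ and $\omega=|z|+\delta\le\bar\omega$, and let $N$ be large. Suppose that $(z-\cL)X=F$.
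\begin{enumerate}
\item[(a)] If $\Tr X=0$, then $|X|_\omega\le C|(1+\cG\cT)F|_{-\omega}$. In particular, $z-\cL$ is invertible on traceless matrices.
\item[(b)] If $(z-\cL_*)X_*=F$ and $\Tr X_*=\Tr X$, then
$|X-X_*|_\omega\le o(1)|X_*|_\omega+C|\cG\cT F|_{-\omega}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:key}, $(z-\cL_*)X=(1+\cG\cT)F-\cG\cT(z+\cV)X$. The operators $z-\cL_*$ and $z+\cK$ differ by a map into multiples of $\one$. Apply Lemma~\ref{lem:hypo} to $X$ for (a) and to $X-X_*$ for (b). In each case Lemma~\ref{lem:small} allows the last term to be absorbed.
\end{proof}

\begin{corollary}\label{cor:res}
Let $z\ge0$ and $\omega=z+\delta\le\bar\omega$.
\begin{enumerate}
\item[(a)] $|G_z|_\omega\le Cb_\omega$ and $\Tr G_z\ge cb_\omega^2$.
\item[(b)] Suppose that $z/\delta$ is bounded below by a positive constant. For the norm $|\cdot|_\omega$, the operators $z\cN_z$ and $z(z-\cL_*)^{-1}$ are uniformly bounded, and $z(z-\cL)^{-1}-z(z-\cL_*)^{-1}$ has norm $o(1)$. This difference maps $\one/N$ to a matrix of norm $o(1/b_\omega)$.
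\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:hypo} bounds $G_z$ and $z\cN_z$. By \eqref{eq:N} and \eqref{eq:V},
\[
\Tr G_z\ge\Tr G_\omega=\re\langle G_\omega,(\omega+\cK)G_\omega\rangle=|G_\omega|^2_\omega\ge c\,|(\omega+\cK)G_\omega|_{-\omega}^2=cb_\omega^2 .
\]
Formula \eqref{eq:reset} and $|\Tr X|\le b_\omega|X|_\omega$ now bound $z(z-\cL_*)^{-1}$. Proposition~\ref{prop:red}(b) and Lemma~\ref{lem:small} bound the difference. For the last assertion, use $\cG\cT\one=0$ and $z(z-\cL_*)^{-1}(\one/N)=G_z/\Tr G_z$.
\end{proof}

\section{Spectral gap}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{Lower bound.} Let $\cL X=zX$, with $\Tr X=0$ and $\|X\|_2=1$. Then $\re z\le0$ and $(z+\cD)X=\cU\cT\cD X-\cV X$. Since $\cU\cT$ is a contraction,
\[
|z|^2+2\re z\,\langle X,\cD X\rangle+\|\cD X\|_2^2\le(\|\cD X\|_2+2M\eps)^2,
\]
and so $|z|^2\le C(|\re z|+\eps)$. If $\re z\ge-R\delta$ for a fixed $R$, it follows that $|z|+\delta\le C_R\delta^{3/8}\le\bar\omega$. Proposition~\ref{prop:red}(a) then gives $z\notin\Sigma$. Thus, for large $N$,
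\begin{equation}\label{eq:loc}
\re z\ge-R\delta\quad\Longrightarrow\quad\re z<-c_1\delta\ \text{ and }\ |z|\le C_R\delta .
\end{equation}
Hence $\Delta\ge c_1\delta$, and zero is a simple eigenvalue of $\cL$.

\emph{Upper bound.} As $\cL$ is not normal, we use traces rather than a trial vector. Take $z=L\delta$ and $\omega=z+\delta$, with $L$ large and fixed; the constants below do not depend on $L$. On the Hilbert space of traceless matrices with norm $|\cdot|_\omega$, consider
\[
B=z(z-\cL)^{-1},\qquad B_0=z(z+\Pi^\perp\cD)^{-1}.
\]
Positivity of $\cD$ gives $|B_0F|_\omega\le2z|F|_{-\omega}$. By Lemma~\ref{lem:hypo} and \eqref{eq:V}, $B_0$ is within $CL^{-3/4}$ of $z(z-\cL_*)^{-1}$. Corollary~\ref{cor:res} therefore gives $\|B-B_0\|\le CL^{-3/4}+o(1)$.

By Proposition~\ref{prop:red}(a), (R4) and H\"older's inequality for Schatten norms,
\[
\|B\|_{\mathrm{HS}}^2\le C\omega^2\|(\cD+\omega)^{-1}\|_{\mathrm{HS}}^2\le C\Big(\sum_j\frac\omega{\omega+x_j/2}\Big)^2\le CN^2\omega .
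\]
The same bound holds for $B_0$. The eigenvalues of $B_0$ are positive and include $z/(z+\frac12(x_i+x_j))$ for all $i\ne j$. By (R1), $\Tr B_0^3\ge cN^2\omega$. For large $L$ we conclude that
\[
|\Tr B^3|\ge\Tr B_0^3-C\|B-B_0\|N^2\omega\ge\tfrac c2N^2\omega .
\]
By Schur's inequality, $|\Tr B^3|$ is at most $\|B\|^2_{\mathrm{HS}}$ times the spectral radius of $B$. The spectral radius is therefore bounded below. So $\cL$ has an eigenvalue $\Lambda$ on traceless matrices with $|z-\Lambda|\le Cz$, and $\Delta\le CL\delta$.
\end{proof}

\section{Steady state}\label{app:ss}

\begin{proof}[Proof of Theorem~\ref{thm:ss}]
The state $\rho_*=G_0/\Tr G_0$ satisfies $\cL_*\rho_*=0$. Corollary~\ref{cor:res}(a) and Proposition~\ref{prop:red}(b), with $z=0$ and $F=0$, give
\begin{equation}\label{eq:rho}
|\rho_*|_\delta\le C\sqrt{\delta/n},\qquad|\rho_0-\rho_*|_\delta=o(\sqrt{\delta/n}).
\end{equation}
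Hence $\|\rho_0-\rho_*\|_1\to0$, $\sqrt n\|\rho_0-\rho_*\|_2\to0$ and $\Tr\rho_0^2\le C/n$. By \eqref{eq:tr} and (R1), $\Tr(1-P_m)\rho_0\le C\sqrt{n/m}$. If $m$ is a large multiple of $\lceil n\rceil$, then $\Tr P_m\rho_0\ge\frac12$, so $\Tr\rho_0^2\ge1/(4m)$. This proves (a) and (b).

For (c), let $n\to\infty$, fix $s>0$ and a large $L$, and put $m=\lceil Ln\rceil$ and $z=s\delta$. Let $G_z^{(m)}$ be the analogue of $G_z$ for the $m\times m$ matrix $P_mKP_m$. Then
\[
(z+\cK)(G_z-G_z^{(m)})=(\one-P_m)-(1-\cP_m)\cV G^{(m)}_z,\qquad \cK(G_0-G_z)=zG_z .
\]
Lemma~\ref{lem:hypo} and \eqref{eq:Vtail} give
\begin{equation}\label{eq:trunc}
|G_z-G_z^{(m)}|_\delta\le CL^{-1/2}b_\delta,\qquad|G_0-G_z|_\delta\le Csb_\delta ,
\end{equation}
with $C$ uniform for bounded $s$. Thus $E=\delta(G_0-G_z^{(m)})$ satisfies
\begin{equation}\label{eq:E}
n^{-1}\|E\|_1+n^{-1/2}\|E\|_2\le C(s+L^{-1/2}).
\end{equation}

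By (R6), $n^{-1}\sum_j\delta_{x_j/\delta}$ converges vaguely to $dx/(\pi\sqrt x)$. Also $\eps/\delta=\sqrt{N/n}$. By (R8) and asymptotic freeness of unitarily invariant matrices \cite{MS}, the uniformly bounded matrices $P_mKP_m/\delta$ converge in $*$-distribution to
\[
k_L=d+i\sqrt L\,\mathsf s .
\]
Here $\mathsf s$ is a standard semicircular element, $d$ is free from $\mathsf s$, and $d$ has the law of $\pi^2v^2/8$ with $v$ uniform on $[0,L]$.

The semigroups involved are contractions, so $\delta G_z^{(m)}$ is approximated in norm, uniformly in $N$, by polynomials in $P_mKP_m/\delta$ and its adjoint. Its spectral distribution therefore converges to that of $\int_0^\infty e^{-st}e^{-tk_L}e^{-tk_L^*}dt$. Consequently its decreasing eigenvalue sequence, viewed as a step function with steps of width $1/n$, converges in $L^1$ and $L^2$ to a deterministic function $\phi_{s,L}$.

The Lidskii--Mirsky inequality and \eqref{eq:E} now show two things. The functions $\phi_{s,L}$ converge in $L^1\cap L^2$ to some $\phi_0$ as $s\to0$ and $L\to\infty$, and the step function of $\delta G_0$ converges to $\phi_0$ in probability. By Corollary~\ref{cor:res}(a), $\int\phi_0>0$. Together with \eqref{eq:rho}, this proves (c) with $\phi=\phi_0/\int\phi_0$.
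\end{proof}

\begin{lemma}\label{lem:f}
If $n\to\infty$, then $(\delta/n)\Tr G_{s\delta}\to f(s)$ in probability for each $s>0$. The function $f$ is bounded.
\end{lemma}

\begin{proof}
Let $\tau$ be the trace in the free model, and let $R=(\zeta+k_L)^{-1}$ with $\zeta=\frac s2+iy$. By \eqref{eq:trunc} and Plancherel's theorem, the limit equals $\lim_{L\to\infty}\frac1{2\pi}\int L\tau(RR^*)\,dy$. Let $\E_d$ be the conditional expectation onto the algebra of $d$, and put $w=\zeta+L\tau(R)$, so that $\re w\ge s/2$. Semicircular integration by parts \cite{MS}, applied to $(\zeta+k_L)R=1$ and $(\zeta+k_L)RR^*=R^*$, gives
\[
\E_dR=(w+d)^{-1},\qquad\E_d(RR^*)=\big(1+L\tau(RR^*)\big)|w+d|^{-2}.
\]
Therefore $L\tau(RR^*)=q/(1-q)$, where
\[
w=\zeta+\int_0^L\frac{dv}{w+\pi^2v^2/8},\qquad q=\int_0^L\frac{dv}{|w+\pi^2v^2/8|^2}.
\]
For any solution with $\re w>0$, and any $L\le\infty$, taking real parts gives $q\le1-s/(2\re w)$. By the Cauchy--Schwarz inequality, such a solution is unique. Moreover $|w-\zeta|\le C/\sqrt s$ and $q\le C|w|^{-3/2}$, so dominated convergence applies as $L\to\infty$. At $L=\infty$ the two integrals equal $\sqrt{2/w}$ and $1/(\sqrt2|w|\re\sqrt w)$, which gives \eqref{eq:f}. Boundedness follows from $\Tr G_{s\delta}\le\Tr G_0\le Cn/\delta$.
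\end{proof}

\section{Scaling limit at the threshold}\label{app:crit}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
The least admissible $C_0$ in Proposition~\ref{prop:rm} is tight. By Skorokhod's theorem, every subsequence has a further subsequence along which we may assume that $C_0$ is almost surely bounded and that (R5), for $m=m_*$, and (R7) hold almost surely. It suffices to prove almost sure convergence in this setting.

Measure rates in units of $N^{-2}$. Then $n$ and $\delta$ are of order one, and by (R1) the norms $|\cdot|_z$ for fixed $z\ge0$ are uniformly equivalent. The bounds (R1), (R2), \eqref{eq:tr} and Lemma~\ref{lem:form} pass to $N=\infty$. In particular, \eqref{eq:H} shows that $h$ is infinitesimally form bounded relative to $\operatorname{diag}(\xi_j)$. So $K_\infty$ is m-sectorial, with real part at least $\xi_1/2$ \cite[Chapter VI]{Kato}.

\emph{Resolvents.} Let $S_1$ and $S_2$ be the trace and Hilbert--Schmidt classes on $\ell^2$. For fixed $z\ge0$ and $N\le\infty$, consider
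\[
\cC=(z+\cD)^{-1/2}\cP_N:S_2\to S_1,\qquad\cW=\cC\cV\cC:S_2\to S_2,\qquad \cC\one\in S_2 .
\]
By \eqref{eq:tr}, \eqref{eq:Vtail} and (R1), each of these differs from its $m\times m$ truncation by $O(m^{-1/2})$, uniformly in $N$. The truncations converge by (R7). Hence all three converge in norm, and the limit of $\cC$ is compact. As $\cW$ is skew-adjoint, $\|(1+\cW)^{-1}\|\le1$, and
\begin{equation}\label{eq:CW}
\cN_z=\cC(1+\cW)^{-1}\cC,\qquad G_z=\cC(1+\cW)^{-1}\cC\one .
\end{equation}
The first formula holds at $N=\infty$ because the form sum $\cD+\cV$ acts as $X\mapsto K_\infty X+XK_\infty^\dagger$ on the span of $|a\rangle\langle b|$ with $a,b\in\operatorname{dom}K_\infty$, and this span is a core for the semigroup in \eqref{eq:N}. The second follows by applying the first to $P_m$ and letting $m\to\infty$.

Thus $G_z\to G_z^\infty$ in $S_1$. With Theorem~\ref{thm:ss}(a), this gives $\rho_0\to\rho_\infty$. For $z>0$, let $R_z$ be the right side of \eqref{eq:reset} at $N=\infty$. Since $\Tr\cC Y=\langle\cC\one,Y\rangle$, formulas \eqref{eq:reset} and \eqref{eq:CW} and Corollary~\ref{cor:res}(b) give
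\begin{equation}\label{eq:norm}
\cC^{-1}(z-\cL)^{-1}\cC\longrightarrow\cC_\infty^{-1}R_z\cC_\infty\quad\text{in operator norm on }S_2 .
\end{equation}
It follows that $(z-\cL)^{-1}\cP_NF\to R_zF$ in $S_1$ for finitely supported $F$. The bound $1/z$ on the resolvent of a Lindblad generator extends this to all $F\in S_1$.

\emph{Semigroup.} The $R_z$ satisfy the resolvent identity, so they have a common range. As $z\to\infty$, we have $z\cN^\infty_zF\to F$ in $S_1$, and therefore
\[
\|zR_zF-z\cN^\infty_zF\|_1=|\Tr F-z\Tr\cN^\infty_zF|\to0 .
\]
The common range is thus dense. The Trotter--Kato theorem \cite[Theorem III.4.9]{EN} states that uniformly bounded semigroups whose resolvents converge strongly to an operator with dense range themselves converge strongly, locally uniformly in time, to the semigroup with that resolvent. We apply it to the generators $\cL\cP_N$. The limit is completely positive and trace preserving, and it fixes $\rho_\infty$.

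\emph{Spectrum.} The map $\cC_\infty^{-1}R_z:S_1\to S_2$ is bounded and $\cC_\infty$ is compact. Hence $R_z$ is compact and has the same nonzero eigenvalues, with multiplicity, as $\cC_\infty^{-1}R_z\cC_\infty$. So \eqref{eq:norm} gives local convergence of the eigenvalues of $\cL$. By \eqref{eq:loc} and the upper bound on $\Delta$, the gaps converge and zero is a simple eigenvalue of $\cL_\infty$. This proves (a) and (b).

\emph{Domain.} Suppose that $X=|\psi\rangle\langle\psi|=R_1F$, with $\|\psi\|=1$ and $F\in S_1$. Then
\[
X=\cN_1^\infty(F+\lambda\one),\qquad\lambda=\frac{\Tr F-\Tr\cN^\infty_1F}{\Tr G^\infty_1}.
\]
For $a\in\operatorname{dom}K_\infty^\dagger$, the integral formula \eqref{eq:N} gives
\[
\langle a,(F+\lambda)a\rangle=\langle a,Xa\rangle+\langle K_\infty^\dagger a,Xa\rangle+\langle a,XK_\infty^\dagger a\rangle .
\]
The right side vanishes when $a\perp\psi$. Let $a$ run through an infinite orthonormal sequence of such vectors. Since $F$ is compact, $\lambda=0$. Hence $X=\cN_1^\infty F$ and $\Tr X=\Tr F$. The derivative of $\Tr(e^{-tK_\infty}Xe^{-tK_\infty^\dagger})$ at $t=0$ is then $\Tr(X-F)=0$. But this trace equals $\|e^{-tK_\infty}\psi\|^2\le e^{-\xi_1t}$, a contradiction. This proves (c).
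\end{proof}

\section{Jump record}\label{app:jumps}

\begin{proof}[Proof of Theorem~\ref{thm:jumps}]
Put $\omega=1/t_N$ and choose $\bar\omega\ge\sqrt\omega$ in Appendix~\ref{app:red}. Take the Laplace transform of \eqref{eq:void} in its $2k$ time increments, measured in units of $t_N$. The result is
\begin{equation}\label{eq:lap}
\Tr\big[\omega\cN_{z_{2k}}\,\omega(z_{2k-1}-\cL)^{-1}\cdots\omega\cN_{z_2}\,\omega(z_1-\cL)^{-1}(\one/N)\big],
\end{equation}
where $z_i=s_i\omega$ with fixed $s_i>0$. The norms $|\cdot|_{z_i+\delta}$ are uniformly equivalent to $|\cdot|_\omega$. By Corollary~\ref{cor:res}, the rightmost factor produces a matrix of norm $O(1/b_\omega)$, the other factors are bounded, and the trace functional has norm $b_\omega$. The same corollary shows that replacing each $\cL$ by $\cL_*$ changes \eqref{eq:lap} by $o(1)$.

The jumps of $\cL_*$ form a renewal process. Its waiting time $T$ satisfies $\mathbb P(T>t)=\Tr e^{-t\cK}(\one/N)$, so
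\[
1-\E e^{-s\omega T}=\frac{s\omega}N\Tr G_{s\omega}=\sqrt\omega\,\big(\Phi(s)+o(1)\big)
\]
in probability, for a function $\Phi$ that we now identify. In case (b), Lemma~\ref{lem:f} gives $\Phi(s)=sf(s)$. In case (a), Lemma~\ref{lem:hypo} and \eqref{eq:V} give $|G_z-(\Gamma+z)^{-1}|_\omega=o(b_\omega)$ for $z=s\omega$. The two traces then agree to leading order, and (R6) gives $\Phi(s)=\sqrt s$.

In both cases $\Phi(0+)=0$. The sum of $\lfloor v/\sqrt\omega\rfloor$ waiting times, multiplied by $\omega$, therefore converges as a process in $v$, in the Skorokhod topology, to the subordinator with exponent $\Phi$. This subordinator is unbounded, so the closed ranges converge too. For $\Phi(s)=\sqrt s$, the closed range has the law of the Brownian zero set \cite{Bertoin}.

It remains to transfer this convergence to $Z_N$. Expression \eqref{eq:lap} is the expectation of a bounded functional of $Z_N$, namely an integral of avoidance indicators. This functional is continuous in the Fell topology. Indeed, if $Z^{(i)}\to Z$, the indicators converge unless an endpoint of one of the intervals is among the countably many endpoints of gaps of $Z$. By uniqueness of Laplace transforms, these expectations for rational $s_i$ determine all avoidance probabilities, and hence the law of a random closed set containing $0$. Since the space of closed sets is compact, their convergence implies weak convergence. Passing to almost surely convergent subsequences gives the statement in probability.
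\end{proof}

\begin{thebibliography}{99}
\bibitem{Denisov} S. Denisov, T. Laptyeva, W. Tarnowski, D. Chru\'sci\'nski and K. \.Zyczkowski, Universal spectra of random Lindblad operators, \emph{Phys. Rev. Lett.} \textbf{123} (2019) 140403.
\bibitem{COOG} T. Can, V. Oganesyan, D. Orgad and S. Gopalakrishnan, Spectral gaps and midgap states in random quantum master equations, \emph{Phys. Rev. Lett.} \textbf{123} (2019) 234103.
\bibitem{Can} T. Can, Random Lindblad dynamics, \emph{J. Phys. A} \textbf{52} (2019) 485302, arXiv:1902.01442.
\bibitem{SRP} L. S\'a, P. Ribeiro and T. Prosen, Spectral and steady-state properties of random Liouvillians, \emph{J. Phys. A} \textbf{53} (2020) 305303, arXiv:1905.02155.
\bibitem{Review} L. S\'a, P. Ribeiro and S. Denisov, What we talk about when we talk about dissipative quantum chaos, arXiv:2605.21628.
\bibitem{Haake} F. Haake, F. Izrailev, N. Lehmann, D. Saher and H.-J. Sommers, Statistics of complex levels of random matrices for decaying systems, \emph{Z. Phys. B} \textbf{88} (1992) 359.
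\bibitem{Bouchaud} J.-P. Bouchaud and D. S. Dean, Aging on Parisi's tree, \emph{J. Physique I} \textbf{5} (1995) 265; J.-P. Bouchaud, Weak ergodicity breaking and aging in disordered systems, \emph{J. Physique I} \textbf{2} (1992) 1705.
\bibitem{FM} L. R. G. Fontes and P. Mathieu, K-processes, scaling limit and aging for the trap model in the complete graph, \emph{Ann. Probab.} \textbf{36} (2008) 1322.
\bibitem{Bardou} F. Bardou, J.-P. Bouchaud, A. Aspect and C. Cohen-Tannoudji, \emph{L\'evy Statistics and Laser Cooling}, Cambridge University Press, 2002.
\bibitem{SHW} I. Siemon, A. S. Holevo and R. F. Werner, Unbounded generators of dynamical semigroups, \emph{Open Syst. Inf. Dyn.} \textbf{24} (2017) 1740015, arXiv:1707.02266.
\bibitem{Hastings} M. B. Hastings, Random unitaries give quantum expanders, \emph{Phys. Rev. A} \textbf{76} (2007) 032315.
\bibitem{BL} Y. Bilu and N. Linial, Lifts, discrepancy and nearly optimal spectral gap, \emph{Combinatorica} \textbf{26} (2006) 495.
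\bibitem{DMS} J. Dolbeault, C. Mouhot and C. Schmeiser, Hypocoercivity for linear kinetic equations conserving mass, \emph{Trans. Amer. Math. Soc.} \textbf{367} (2015) 3807.
\bibitem{Forrester} P. J. Forrester, The spectrum edge of random matrix ensembles, \emph{Nucl. Phys. B} \textbf{402} (1993) 709.
\bibitem{Meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.
\bibitem{MS} J. A. Mingo and R. Speicher, \emph{Free Probability and Random Matrices}, Springer, 2017.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1966.
\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.
\bibitem{Bertoin} J. Bertoin, Subordinators: examples and applications, Lecture Notes in Mathematics 1717, Springer, 1999.
\end{thebibliography}

\end{document}
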